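# Minimax Disinformation Influence in Continuous-Time Networks: A Sharp Budget Threshold for a Slower Counter Campaign

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that responders must recruit trusted users before they know where disinformation will appear, and that their correction travels at only a fraction $\lambda\le1$ of its speed. How many users must they recruit? We answer this question for the worst case over all $n$-user networks with known exponential transmission rates, in the continuous-time model of Luo, Cui, Zheng and Zeng. For fixed $\lambda<1$, the critical fraction of users is exactly $1-\lambda$. With any larger fraction, every single source can be held to $O(1)$ expected infections on every network. With any smaller fraction, there are networks on which one source infects $\Omega(n)$ users in expectation, whoever is recruited. Uniformly in $\lambda$, a budget of $\Theta(1+(1-\lambda)^2n)$ is necessary and sufficient to hold one source to a small fixed fraction of the network. More generally, we determine the minimax influence up to constant factors for every speed, every number of sources, and every budget that is bounded away, in ratio, from $(1-\lambda)n$ and from $n$. Randomized polynomial-time algorithms attain the upper bounds.**

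Keywords—social networks; competing campaigns; disinformation; first passage percolation; phase transition

## I. Introduction

One way to limit disinformation is to start a counter campaign from a few trusted users, whom we call *seeds*. Luo et al. [1] studied this strategy in continuous time, with a separate transmission rate on each edge. They showed that a greedy algorithm saves at least a $1-1/e$ fraction of the users that the best seed set saves.

This leaves three difficulties. First, the guarantee is relative, so it does not say whether a given budget can contain an attack at all. Second, the sources must be known, and [1] lists unknown sources as future work. Third, both campaigns must have the same speed, whereas false news has been observed to travel faster than true news [2].

In this work we address the three together. The responders choose $k$ seeds in a known network of $n$ users. An adversary sees them and chooses $s$ other users as sources. On every edge, the rate of the correction is $\lambda=1-\delta$ times that of the disinformation. For fixed $\varepsilon>0$ and $1\le k\le(1-\varepsilon)n$, we prove that the expected number of infections, with the best seeds on the worst network, has order

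$$
\min\Big\{n,\frac{sn}{k}\Big\}\ \text{ if } k\ge(1+\varepsilon)\delta n,\qquad
\min\Big\{n,\frac{sn}{k}(1+\delta^2n)\Big\}\ \text{ if } k\le(1-\varepsilon)\delta n .
$$

Thus, at equal speeds, a constant number of seeds holds every single source to an expected 1% of any network. A constant budget continues to suffice exactly as long as $\delta=O(n^{-1/2})$. For fixed $\delta>0$, the worst outbreak drops from linear to constant size as the budget crosses $\delta n$.

Section II reviews earlier work, and Sections III and IV give the model and the problem. Section V compares a slow counter campaign with one of equal speed. Section VI presents the algorithms, and Section VII constructs matching networks. Section VIII proves the main theorem, and Section IX concludes.

## II. Related Work

Budak et al. [3] studied counter campaigns in discrete time and identified cases with a submodular objective. Luo et al. [1] obtained submodularity in continuous time at equal speeds. Simpson et al. [4] allowed the truth to be slower in a discrete-time model, showed that submodularity fails, and gave data-dependent approximation guarantees. Tsai et al. [5] treated a strategic adversary by game-solving methods. These works compare a seed set with the best available one. In contrast, we determine what the best one can guarantee.

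Our model is a weighted form of the two-type Richardson model [6]. The closest absolute bounds that we know concern random graphs [7], [8]. For example, Antunović et al. [7] show that on a random regular graph, $k\gg n^{1-\lambda}$ random seeds hold a random source to $o(n)$ users. We allow arbitrary networks and adversarial sources, and the answer is very different.

Several of our tools come from other areas. The equal-speed algorithm applies the stable lotteries of Cheng et al. [9] and the iterated rounding of Jiang et al. [10]. We include a proof for completeness, but the voting argument is theirs. Better constants for that argument appear in [11], [12], and its relation to Voronoi games is discussed in [13]. Lemma 2 adapts the relative entropy method of Dewan and Muirhead [14], in the form used by Hutchcroft [15, Theorem 1.3]. Inequality (3) is an analogue of the Aizenman–Newman susceptibility bound [16]. Dormant seeds, which we use in a coupling, appear in Sidoravicius and Stauffer [17]. Our networks borrow from Wright–Fisher selection and from the idea of an amplifier of selection [18].

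The main new steps are Theorems 2–4, which locate the threshold and prove tightness.

## III. Diffusion Model

### A. Pairwise Transmission Times

A network is a directed graph $G=(V,E)$ on $n$ nodes, with a rate $\alpha_{uv}>0$ on each edge. We put $\alpha_{uv}=0$ on non-edges. Each directed edge has an independent exponential time $\tau_{uv}$ of rate $\alpha_{uv}$. We write $\operatorname{dist}$ for shortest-path distance with these lengths.

### B. Two Campaigns with Different Speeds

Fix $\lambda\in(0,1]$ and let $\delta=1-\lambda$. At time $0$, a source set $A$ is *infected*, a disjoint seed set $S$ is *protected*, and all other nodes are *free*. The disinformation crosses an edge out of an infected node in time $\tau_{uv}$. The correction crosses an edge out of a protected node in time $\tau_{uv}/\lambda$. A free node permanently joins the first campaign that reaches it. The case $\lambda=1$ is the model of [1] without detection delay. We restore the delay in Section V-A.

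By memorylessness, the pair $(I,P)$ of infected and protected sets is a Markov chain. A free node $v$ becomes infected at rate $r_v$ and protected at rate $\lambda c_v$, where

$$r_v=\sum_{u\in I}\alpha_{uv},\qquad c_v=\sum_{u\in P}\alpha_{uv}.$$

## IV. Problem Definition

Let $N$ be the final number of infected nodes, including the sources. Define

$$f_\lambda(A,S)=\mathbb E N,\qquad \chi_\lambda(S)=\max_{a\notin S}f_\lambda(\{a\},S),$$

with $\chi_\lambda(V)=0$. Our goal is to determine the *minimax influence*

$$F(n,k,s,\lambda)=\sup_{G}\ \min_{|S|\le k}\ \max_{A\subseteq V\setminus S,\ |A|\le s} f_\lambda(A,S),\tag{1}$$

where the supremum is over all $n$-node networks and all rates. The adversary knows $S$, so the responders gain nothing from secrecy. In running times, we count an arithmetic operation or the sampling of a random variable as one step.

## V. Key Problem Properties

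### A. Monotonicity and Subadditivity

**Lemma 1.** The function $f_\lambda(A,S)$ is nondecreasing and subadditive in $A$, and nonincreasing in $S$.

*Proof.* Put $t(u)=\operatorname{dist}(S,u)/\lambda$. Call a path from $A$ *winning* if, for each of its nodes $u$, its length up to $u$ is less than $t(u)$. The correction cannot reach $u$ before $t(u)$. By induction along a winning path, all its nodes are infected.

Conversely, both campaigns cross an edge within time $\tau_{uv}/\lambda$, so every node $u$ is occupied by time $t(u)$. Ties have probability zero. Hence the path along which a node is actually infected is winning.

The infected set is therefore the union of the winning paths. This is a union over $a\in A$ of sets that depend only on $a$, $S$ and the times, and that shrink as $S$ grows. ∎

Lemma 1 also handles a detection delay $d$. Suppose that the seeds never adopt the disinformation, but start transmitting only at time $d$. Let $I_d$ be the infected set at that time, and let $\Lambda=\max_u\sum_v\alpha_{uv}$. By the Markov property, the expected number of infections in any time window is at most

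$$\mathbb E|I_d|\,\chi_\lambda(S)\le |A|\,e^{\Lambda d}\chi_\lambda(S).\tag{2}$$

The assumption on the seeds is needed. Without it, the center of a fast star could infect everyone before time $d$.

### B. The Quadratic Cost of a Speed Deficit

**Lemma 2.** For the process with speed $\lambda$ started from $(\{a\},S)$, and every $K>0$,

$$\mathbb E\min(N,K)\le(2+4\delta^2K)\,f_1(\{a\},S).$$

*Proof.* Write $f=f_1(\{a\},S)\ge1$. If $\delta\ge1/2$, the right side exceeds $K$. So assume $\lambda>1/2$.

Let $Q_\lambda$ be the law of the sequence of jumps. In a given nonabsorbing state, let $q$ be the $Q_1$-probability that the next jump is an infection. Under $Q_\lambda$ this probability is $q/(\lambda+\delta q)$. Given the type of the jump, the law of its location does not depend on $\lambda$. The relative entropy of one step is therefore

$$q\ln(\lambda+\delta q)+(1-q)\ln\frac{\lambda+\delta q}{\lambda}
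=\ln\Big(1+\frac{\delta q}{\lambda}\Big)+q\ln\lambda\le q\Big(\frac\delta\lambda-\delta\Big)\le2\delta^2q.$$

Under $Q_1$, the expected sum of $q$ over all steps is $f-1$. The chain rule gives $\mathrm{KL}(Q_1\Vert Q_\lambda)\le2\delta^2f$.

Recall that $\Vert\sqrt{Q_\lambda}-\sqrt{Q_1}\Vert_2^2\le\mathrm{KL}(Q_1\Vert Q_\lambda)$. With $N_K=\min(N,K)$, the triangle inequality gives

$$\big\Vert\sqrt{N_KQ_\lambda}\big\Vert_2\le\big\Vert\sqrt{N_KQ_1}\big\Vert_2+\sqrt K\,\big\Vert\sqrt{Q_\lambda}-\sqrt{Q_1}\big\Vert_2\le\sqrt f\,\big(1+\delta\sqrt{2K}\big).$$

Squaring proves the claim. ∎

### C. Trading Seeds for Speed

Fix $S$, a number $M\ge\chi_1(S)$, a source $a\notin S$, and a set $X\subseteq V\setminus S$. The *dormant process* starts from $(\{a\},S)$. A free node $v$ is protected at rate $\lambda c_v$ and *attacked* at rate $r_v$. An attacked node becomes protected if it lies in $X$, and infected otherwise.

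For a free node $v$ in state $(I,P)$, put

$$\Delta_v^+=f_1(I\cup\{v\},P)-f_1(I,P),\qquad \Delta_v^-=f_1(I,P\cup\{v\})-f_1(I,P).$$

Since $P\supseteq S$, Lemma 1 gives $0\le\Delta_v^+\le M$ and $\Delta_v^-\le0$.

If the $i$th attack is on $v$, let $D_i$ be the value of $\Delta_v^+$ just before it, and let $\xi_i=\mathbf 1[v\in X]$. Define

$$Y=\sum_i(\delta-\xi_i)D_i.$$

**Lemma 3.** For every fixed $X$:

1. If $a\notin X$, then $f_\lambda(\{a\},S\cup X)\le M+\mathbb EY$.
2. The number of attacks is stochastically at most the final infected count of the ordinary process with speed $\lambda$ started from $(\{a\},S)$.

*Proof.* Consider three processes, in this order: the ordinary one from $(\{a\},S\cup X)$, the dormant one, and the ordinary one from $(\{a\},S)$. Omit the first if $a\in X$. Drive them by the same Poisson arrows, with disinformation arrows at rate $\alpha_{uv}$ and correction arrows at rate $\lambda\alpha_{uv}$.

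We claim that consecutive processes $(I,P)$ and $(I',P')$ always satisfy $I\subseteq I'$ and $P\supseteq P'$. Three kinds of jump could violate this.

- A correction arrow $u\to v$ adds $v$ to $P'$. Then $u\in P$ and $v\notin I$, so $v\in P$ afterwards.
- A disinformation arrow $u\to v$ adds $v$ to $I$. Then $u\in I'$, $v\notin P'$ and $v\notin X$, so $v\in I'$ afterwards.
- A disinformation arrow adds $v$ to $P'$. Then $v\in X$ and the earlier process is the first one, so already $v\in P$.

This proves the claim. Likewise, if an arrow $u\to v$ is an attack in the dormant process, then in the third process $u$ is infected and $v$ is not protected. So $v$ is infected there afterwards, which proves part 2.

For part 1, conditioning on the first jump at equal speeds gives $\sum_v(r_v\Delta_v^++c_v\Delta_v^-)=0$, summed over free nodes. Hence the drift of $f_1(I,P)$ in the dormant process is

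$$\sum_{v\notin X}r_v\Delta_v^++\sum_{v\in X}r_v\Delta_v^-+\lambda\sum_vc_v\Delta_v^-\ \le\ \sum_vr_v\big(\delta-\mathbf 1[v\in X]\big)\Delta_v^+.$$

The right side is the drift of the running sum defining $Y$. The quantity $f_1(I,P)$ starts at most $M$ and equals $|I|$ at absorption. So the dormant process infects at most $M+\mathbb EY$ nodes in expectation, and the first process infects no more. ∎

For $X=\emptyset$ we have $Y\le\delta MN$. Lemma 3 then yields

$$\chi_\lambda(S)\le\frac{M}{1-\delta M}\qquad\text{whenever }\delta M<1.\tag{3}$$

## VI. Seeding Algorithms

### A. One Seed Set for All Speeds

**Theorem 1.** Given a network and $1\le k\le n$, a randomized polynomial-time algorithm finds, with high probability, a set $S$ of at most $k$ seeds with $\chi_1(S)\le100n/k$. For every $\lambda\in(0,1]$, this same set satisfies

$$\chi_\lambda(S)\le(2+4\delta^2n)\frac{100n}{k},$$

and it satisfies $\chi_\lambda(S)\le200n/k$ if $k\ge200\delta n$.

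*Proof.* The last two bounds follow from the first by Lemma 2 with $K=n$ and by (3).

A random *voter* consists of a uniform node $v$ and a sample of all transmission times. She ranks the nodes $u$ by $\operatorname{dist}(u,v)$, nearest first, breaking ties by index. She *prefers* $a$ to $S$ if she ranks $a$ strictly above every member of $S$. At equal speeds, $a$ infects $v$ only if this happens.

Draw $nk^2$ independent voters. By Hoeffding's inequality and a union bound over all pairs $(a,S)$, with probability at least $1-e^{-n}$ no preference probability exceeds its empirical value by more than $4/k$. It remains to find $S$ such that each $a$ is preferred to $S$ by at most a $96/k$ fraction of the sample. We follow [9], [10].

One *round* takes a set of voters and an integer $j\ge1$. Let $\pi(a,S)$ be the fraction of these voters who prefer $a$ to $S$. For any distribution $\mu$ on nodes, symmetry shows that a voter prefers one draw from $\mu$ to $j$ further independent draws with probability at most $1/(j+1)$. The method of conditional expectations therefore finds a set $S'$ of at most $j$ nodes with $\sum_a\mu_a\pi(a,S')\le1/j$.

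Start with unit weights $w_a$, and let $J$ be the least positive multiple of $4$ with $J\ge j\ln n$. For $t=1,\dots,J$, find such a set $S_t$ for $\mu\propto w$, and multiply each $w_a$ by $1+\pi(a,S_t)$. At the end,

$$2^{\sum_t\pi(a,S_t)}\le w_a\le ne^{J/j},\qquad\text{so}\qquad\sum_t\pi(a,S_t)\le3J/j.$$

Each voter orders the sets $S_t$ by their best members and marks her $J/4$ worst. The round selects a set marked by at most a quarter of the voters. A voter who did not mark it, and who prefers $a$ to it, prefers $a$ to all her marked sets. Such voters therefore form at most a $12/j$ fraction. The voters who did mark it pass to the next round.

Let $j_0=2^r$ be the largest power of two with $2j_0-1\le k$, so that $j_0>k/4$. Run rounds with $j=j_0,j_0/2,\dots,1$, stopping if no voters remain, and let $S$ be the union of the selected sets. Then $|S|\le k$, and the fraction preferring any given $a$ to $S$ is at most

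$$\sum_{i=0}^r4^{-i}\frac{12\cdot2^i}{j_0}+4^{-r-1}\le\frac{24}{j_0}\le\frac{96}{k}.\qquad∎$$

### B. Reaching the Threshold

Lemma 3 shows that random seeds of density $\delta$ cancel the speed deficit on average. However, the adversary sees the seeds and can choose a source for which they fell badly. We show that, at a slightly higher density, such sources are rare enough to be recruited as well.

**Theorem 2.** Fix $\varepsilon\in(0,1)$. Given a network, $\lambda\in(0,1]$ and $1\le k\le n$ with $k\ge(1+\varepsilon)\delta n$, a randomized polynomial-time algorithm finds, with high probability, a set $S$ of at most $k$ seeds with $\chi_\lambda(S)=O_\varepsilon(n/k)$.

*Proof.* By Theorem 1 we may assume $\delta>0$. Set

$$M=\frac{400n}{\varepsilon k},\quad\theta=\frac{\varepsilon}{16},\quad p=(1+2\theta)\delta,\quad y=\frac1{\theta^2}\ln\frac1{2\theta^2\delta},\quad M'=2M+\delta M^2(2+4\delta y).$$

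Here $p\le1$, $\delta M\le400/\varepsilon$ and $\delta y=O_\varepsilon(1)$. Thus $M'=O_\varepsilon(n/k)$.

**Algorithm 1** Selecting seeds above the threshold.

1. Compute $S_0$ by Theorem 1 with budget $\lceil\varepsilon k/4\rceil$, so that $\chi_1(S_0)\le M$.
2. Put each node outside $S_0$ into $X$ independently with probability $p$.
3. For each $a\notin S_0\cup X$, estimate $f_\lambda(\{a\},S_0\cup X)$ within $\pm1$ by simulation. Let $X'$ contain the nodes whose estimate exceeds $M'+1$.
4. If $|X\cup X'|\le(1+\varepsilon/2)\delta n$, output $S=S_0\cup X\cup X'$. Otherwise return to step 2.

Since $N\le n$, polynomially many simulations make all estimates correct with high probability. The output then satisfies $\chi_\lambda(S)\le M'+2$ by Lemma 1. The integer $|X\cup X'|$ is at most $(1-\varepsilon/4)k$, so $|S|\le k$. We must show that the test in step 4 is likely to pass.

Fix $a\notin S_0$ and run the dormant process from $(\{a\},S_0)$ with the random set $X$. Reveal whether a node belongs to $X$ only when it is attacked. Given the past and the node attacked, $\xi_i$ is Bernoulli with parameter $p$, while $U=D_i/M\in[0,1]$ is determined. The conditional expectation of $e^{\theta(\delta-\xi_i)U}$ is

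$$e^{\theta\delta U}\big(1-p(1-e^{-\theta U})\big)\le\exp\big(\theta\delta U-p\theta U(1-\theta/2)\big)\le e^{-\theta^2\delta U}.$$

Put $H=\delta\sum_iD_i$. Multiplying over the attacks gives $\mathbb E\exp((\theta Y+\theta^2H)/M)\le1$. Let $Z=\max(Y,0)\,\mathbf 1[H>yM]$. Since $\max(Y,0)\le(M/\theta)e^{\theta Y/M}$,

$$\mathbb EZ\le(M/\theta)e^{-\theta^2y}=2\theta\delta M.$$

Call $a$ *bad* if $\mathbb E[Z\mid X]>M$. By Markov's inequality, this has probability at most $2\theta\delta$.

Let $N'$ be the number of attacks. Since $Y\le H\le\delta MN'$,

$$Y\le\min(H,yM)+Z\le\delta M\min(N',y/\delta)+Z.$$

For **every** value of $X$, Lemma 3(2) and Lemma 2 give

$$\mathbb E[\min(N',y/\delta)\mid X]\le(2+4\delta y)M.$$

If $a\notin X$ is not bad, Lemma 3(1) now shows that $f_\lambda(\{a\},S_0\cup X)\le M'$. Hence $X'$ contains only bad nodes.

The expected number of nodes that are bad or in $X$ is at most $(1+4\theta)\delta n=(1+\varepsilon/4)\delta n$. By Markov's inequality, this number is at most $(1+\varepsilon/2)\delta n$ with probability at least $\varepsilon/6$. So $O(\varepsilon^{-1}\log n)$ trials suffice with high probability. ∎

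## VII. Worst-Case Networks

Our networks consist of layers that are decided one after another, so that a speed advantage compounds. The responders can afford to seed entire layers. We therefore let each layer listen to all earlier ones with geometrically decreasing weights, which makes concentrating the seeds almost useless.

### A. A Layered Growth Process

Consider $h$ layers of $b$ cells each. Some cells are *dead*, the rest are *live*, and some live cells are sources. A random process declares cells *active*, layer by layer. Sources are always active. If layer $j$ has $N_j$ active cells, put

$$x_0=0,\qquad x_j=(1-\rho)x_{j-1}+\rho N_j/b.$$

Call the process *$(\gamma,\varepsilon)$-growing* if, given the earlier layers, the live non-source cells of layer $j$ become active independently, each with probability at least $\min(x_{j-1},\varepsilon)/(1-\gamma)$.

**Lemma 4.** Let $0<\varepsilon\le1/2$ and $\rho=\varepsilon^2/8$. There is $C=C(\varepsilon)$ with the following property. Whenever $0<\gamma\le1-\varepsilon$ and $\gamma^2m\ge C$, there are integers $h\le C\gamma^{-1}\ln m$ and $b\le m/h$ such that, for every set of at most $(1-\varepsilon)\gamma m$ dead cells, some set of at most $C/\gamma$ sources makes every $(\gamma,\varepsilon)$-growing process activate at least $m/C$ non-source cells in expectation.

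*Proof.* Put

$$g=\frac\gamma{1-\gamma},\quad\sigma=\frac{\rho\gamma\varepsilon}4,\quad\ell=\ln(\gamma^2m),\quad h=\Big\lceil\frac{4\ell}\sigma\Big\rceil,\quad b=\Big\lfloor\frac mh\Big\rfloor,\quad s_0=\Big\lceil\frac{100}{\rho\sigma}\Big\rceil.$$

Implicit constants depend only on $\varepsilon$. By increasing $C$, we may take $\ell$ as large as needed. We have $g\le\gamma/\varepsilon$, $1+g\le1/\varepsilon$, and

$$4\ell\le\sigma h\le5\ell,\quad h/b=O(\ell^2e^{-\ell}),\quad s_0/b=\Theta(\ell e^{-\ell}),\quad hb\ge(1-\varepsilon/4)m.\tag{4}$$

*Step 1: the total growth is positive.* Let $q_j$ be the dead fraction of layer $j$. By (4), its average is $\bar q\le(1-3\varepsilon/4)\gamma$. Define

$$R_j=1-\rho+\rho(1+g)(1-q_j)=(1-q_j)(1+\rho g)+q_j(1-\rho).$$

Use concavity of the logarithm, $\rho g\le\varepsilon/8$ and $(1-\bar q)g\ge\gamma$. This gives

$$\frac1h\sum_j\ln R_j\ge(1-\bar q)\ln(1+\rho g)+\bar q\ln(1-\rho)\ge\rho\gamma\Big(1-\frac\varepsilon8-\frac{1-3\varepsilon/4}{1-\rho}\Big)\ge2\sigma.$$

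Let $W_j=\sum_{i\le j}(\ln R_i-\sigma)$, with $W_0=0$. Then $W_h\ge4\ell$. Every step of $W$ has absolute value at most $1$. Every upward step is at most $\rho g\le K\sigma$, where $K=4/\varepsilon^2$. So the total upward movement is at most $5K\ell$, and the total downward movement is smaller.

*Step 2: some interval has a large rise and no comparably large fall.* Put $\zeta=1/(20K)$. Scan $[0,h]$ from the left. End the current piece, and start the next, as soon as $W$ is at least $(1-\zeta)\ell$ below its maximum on the piece. By Step 1, at most $10K$ pieces end this way, and at most one further piece remains.

Suppose that no piece contains indices $u<v$ with $W_v-W_u\ge(1+\zeta)\ell$. Then each completed piece has net change less than $2\zeta\ell$. It follows that $W_h<20K\zeta\ell+(1+\zeta)\ell<4\ell$, a contradiction.

Take such $u<v$, and move $u$ to a minimizer of $W$ on $[u,v]$. Put $a=u+1$. Since $W_a\ge W_u$, we have $R_a\ge1$, so $1-q_a\ge1-\gamma\ge\varepsilon$. By (4), we can place $s_0$ sources in layer $a$. For $a\le i\le j\le v$,

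$$W_j-W_a\ge-1,\qquad W_i-W_j\le(1-\zeta)\ell+1,\qquad W_v-W_a\ge(1+\zeta)\ell-1.\tag{5}$$

*Step 3: a deterministic comparison sequence.* Let $y_a=\rho s_0/b$, which lies in $[e^{-\ell},\varepsilon/2]$ by (4). For $a<j\le v$, let $y_j=\min(R_jy_{j-1},\varepsilon/2)$. Unrolling the recursion gives

$$y_j\ge\min\Big\{y_ae^{W_j-W_a+\sigma(j-a)},\ \frac\varepsilon2\min_{a\le i\le j}e^{W_j-W_i}\Big\}.\tag{6}$$

By (4)–(6), for large $\ell$,

$$\sum_{j=a}^v\frac1{by_j}\le\frac{2e}{\rho\sigma s_0}+\frac{2e}{\varepsilon}\cdot\frac hb\,e^{(1-\zeta)\ell}\le\frac18.\tag{7}$$

Also by (6), $y_j=\varepsilon/2$ whenever $W_j\ge W_a+\ell$ and $W_j$ is the maximum of $W$ on $[a,j]$. This maximum increases by at most $K\sigma$ at a time. By (5), the number of such layers is at least $(\zeta\ell-1)/(K\sigma)=\Omega(h)$. Therefore $\sum_{j=a}^vy_j=\Omega(h)$.

*Step 4: the process keeps up with this sequence.* Since $(1-\rho)y_{j-1}\le y_j\le R_jy_{j-1}$, there is $\mu_j\in[0,1+g]$ with

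$$y_j=\big(1-\rho+\rho\mu_j(1-q_j)\big)y_{j-1}.$$

We retain a random subset of the active cells. In layer $a$, retain the $Z_a=s_0$ sources and put $z_a=y_a$. In each later layer $j$, thin the active cells so that each live cell is retained independently with probability $\mu_jz_{j-1}$. If $Z_j$ cells are retained, put $z_j=(1-\rho)z_{j-1}+\rho Z_j/b$. Stop if $|z_j/y_j-1|>1/2$. The thinning is possible because $z_{j-1}\le\min(x_{j-1},\varepsilon)$ before stopping.

The stopped sequence $z_j/y_j$ is a martingale starting at $1$. The conditional variance of step $j$ is at most

$$\frac{\rho^2(1+g)z_{j-1}}{by_j^2}\le\frac{3\rho^2}{2\varepsilon(1-\rho)}\cdot\frac1{by_j}\le\frac1{by_j}.$$

By (7) and Chebyshev's inequality, with probability at least $1/2$ there is no stop through layer $v$. On this event,

$$\sum_{j=a}^vZ_j\ge b\sum_{j=a}^vz_j\ge\frac b2\sum_{j=a}^vy_j=\Omega(m).$$

By (4), subtracting the $s_0$ sources leaves $\Omega(m)$ cells. ∎

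### B. Budgets Just Below the Threshold

Call a network *symmetric* if $\alpha_{uv}=\alpha_{vu}$ for all $u,v$.

**Theorem 3.** For each $\varepsilon\in(0,1)$ there is $c>0$ such that, if $\delta^2n\ge1/c$, some symmetric $n$-node network has the following property. For every $S$ with $|S|\le(1-\varepsilon)\delta n$ and every $s\ge1$, some $A\subseteq V\setminus S$ with $|A|\le s$ satisfies

$$f_\lambda(A,S)\ge c\,n\min(1,s\delta).$$

For fixed $\lambda$ and $\varepsilon$, the ratio between any two positive rates is polynomially bounded in $n$.

*Proof.* Apply Lemma 4 with parameter $\varepsilon'=\varepsilon/3$, with $m=n$, and with $\gamma=(1-2\varepsilon')\delta$. Each cell is one node, and leftover nodes are isolated. Seeds are dead cells. There are few enough of them because $(1-\varepsilon')\gamma\ge(1-\varepsilon)\delta$.

Put

$$\nu=\frac{\varepsilon'\delta}3,\qquad t_j=\Big(1+\frac{\ln(1/\nu)}{\lambda\nu}\Big)^j,\qquad\beta_j=\frac\nu{t_{j-1}}.$$

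For $u$ in layer $i$ and $v$ in layer $j>i$, set

$$\alpha_{uv}=\alpha_{vu}=\beta_j\,\rho(1-\rho)^{j-1-i}/b.\tag{8}$$

The total rate into $v$ is at most $\beta_j$ from earlier layers, and at most $\beta_{j+1}$ from later ones. For fixed $\lambda$ and $\varepsilon$ we have $h=O(\log n)$, which gives the claim about ratios.

Let $v$ be a live non-source node of layer $j$. Let $\omega$ be the minimum of $\tau_{uv}$ over active nodes $u$ in earlier layers. Let $\omega'$ be the minimum of $\tau_{uv}/\lambda$ over all other neighbors. Declare $v$ active if

$$t_{j-1}+\omega<\min(\omega',t_j).\tag{9}$$

By induction, every active node of layer $j$ is infected by time $t_j$. Indeed, the disinformation arrives by time $t_{j-1}+\omega$, and the correction cannot arrive before time $\omega'$.

Given the earlier layers, (9) depends only on edges directed into $v$, so these events are independent within a layer. Write $x=x_{j-1}$. The variables $\omega$ and $\omega'$ are independent exponentials. The first has rate $\beta_jx$, and the second has rate at most $\lambda\beta_j(1-x)+\beta_{j+1}$. Integrating over $\omega$ gives

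$$\Pr(v\text{ active})\ge e^{-\beta_jt_{j-1}-\beta_{j+1}t_j}\Big(1-e^{-\lambda\beta_j(t_j-t_{j-1})}\Big)\frac{x}{\lambda+\delta x}.\tag{10}$$

The prefactor is $e^{-2\nu}(1-\nu)\ge1-\varepsilon'\delta$. The fraction increases with $x$, and $(1-\varepsilon'\delta)(1-\gamma)\ge\lambda+\delta\varepsilon'$. So (10) is at least $\min(x,\varepsilon')/(1-\gamma)$, and the process is $(\gamma,\varepsilon')$-growing.

Lemma 4 supplies $O_\varepsilon(1/\delta)$ sources with influence $\Omega_\varepsilon(n)$. Split them into $O_\varepsilon(1+1/(s\delta))$ groups of size at most $s$. By subadditivity, one group has the required influence. ∎

### C. Smaller Budgets

Against fewer seeds, we can spend nodes on enlarging the speed advantage. A race along two paths of length $L$ turns an advantage of order $\delta$ into one of order $\delta\sqrt L$.

**Theorem 4.** There is an absolute $c>0$ such that, if $\delta^2n\ge1/c$ and $1\le k\le\delta n/100$, some symmetric $n$-node network has the following property. For every $S$ with $|S|\le k$ and every $s\ge1$, some $A\subseteq V\setminus S$ with $|A|\le s$ satisfies

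$$f_\lambda(A,S)\ge c\,n\min(1,s\delta^2n/k).$$

*Proof.* Put

$$L=\Big\lfloor\min\Big\{\Big(\frac{\delta n}{100k}\Big)^2,\frac1{\delta^2}\Big\}\Big\rfloor\ge1,\qquad m=\Big\lfloor\frac n{2L+1}\Big\rfloor,\qquad\gamma=\frac{\delta\sqrt L}{12}\le\frac1{12}.$$

Since $n/L\ge\delta^2n$ is large, $m\ge n/(4L)$. Hence $\gamma^2m\ge\delta^2n/576$ and $\gamma m/2\ge\delta n/(96\sqrt L)\ge k$. So Lemma 4 applies with $\varepsilon=1/2$ and up to $k$ dead cells.

*The network.* A cell consists of a *hub*, two *receivers*, and a path of $L$ edges from each receiver to the hub. It has $2L+1$ nodes, and it is dead if any of them is a seed. A source cell has its source at the hub. Leftover nodes are isolated.

For a small $\nu>0$, put $t_0=1$ and define successively

$$\beta_j=\frac\nu{t_{j-1}},\quad t_j'=t_{j-1}+\frac1{\nu\beta_j},\quad\beta_j'=\frac\nu{t_j'},\quad t_j=t_j'+\frac1{\nu\beta_j'}.$$

Join each receiver of layer $j$ to each hub of layer $i<j$ with the rates (8). Path edges in layer $j$ have rate $\beta_j'$ in both directions. Below, $o(1)$ refers to $\nu\to0$ with $\lambda$ and $L$ fixed, and is uniform in $j$ and $x_{j-1}$.

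*Activity.* In a live non-source cell of layer $j$, define receiver activity by (9), with $t_j'$ in place of $t_j$ and with $\omega$ taken over hubs of earlier active cells. The calculation (10), with $\beta_j'$ in place of $\beta_{j+1}$, shows that receivers are active independently with a common probability $q\ge(1-o(1))x_{j-1}$.

Let $\Gamma_1,\Gamma_2$ be the lengths of the two paths towards the hub. Declare the cell active if both of the following hold:

- Every edge into its hub from a later layer has length greater than $t_j$.
- For some $i$, receiver $i$ is active, $t_j'+\Gamma_i<t_j$, and either the other receiver is active or $t_j'+\Gamma_i<\Gamma_{3-i}/\lambda$.

Until the hub is occupied, a path can be entered only through its receiver. Thus, by induction, active receivers are infected by time $t_j'$, and hubs of active cells by time $t_j$. The path between an infected receiver and an infected hub is eventually infected entirely. Each active non-source cell therefore contributes at least $L$ infections.

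*Growth.* Given the earlier layers, activity depends only on edges directed into nodes of the cell, so it is independent within a layer. The first condition has probability at least $e^{-2\beta_{j+1}t_j}=1-o(1)$. Since $\beta_j't_j'\to0$ and $\beta_j't_j\to\infty$, a cell is active with probability at least

$$(1-o(1))\big(q^2+2q(1-q)p\big),\qquad p=\Pr(\Gamma_1<\Gamma_2/\lambda).\tag{11}$$

Merging two Poisson processes shows that $p=B(1/(1+\lambda))$, where $B(z)=\Pr(\mathrm{Bin}(2L-1,z)\ge L)$. We have $B(1/2)=1/2$. For $0\le w\le\delta/4$,

$$B'(1/2+w)=2L\binom{2L}{L}4^{-L}(1-4w^2)^{L-1}\ge\tfrac34\sqrt L,$$

because $\binom{2L}{L}4^{-L}\ge1/(2\sqrt L)$ and $\delta^2L\le1$. As $1/(1+\lambda)\ge1/2+\delta/4$, it follows that $2p-1\ge\frac38\delta\sqrt L\ge4\gamma$. Consequently,

$$q^2+2q(1-q)p\ge q+4\gamma q(1-q)\ge(1+2\gamma)\min(q,1/2).$$

Since $1+2\gamma>1/(1-\gamma)$, (11) shows that the process is $(\gamma,1/2)$-growing for small $\nu$.

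Lemma 4 supplies $O(1/\gamma)$ sources with influence $\Omega(Lm)=\Omega(n)$. By subadditivity, at most $s$ of them have influence $\Omega(n\min(1,s\gamma))$. Finally, $\gamma=\Omega(\min(1,\delta^2n/k))$. ∎

## VIII. The Minimax Influence

**Theorem 5.** Fix $\varepsilon\in(0,1)$. For all $n$, all $1\le k\le(1-\varepsilon)n$, all $s\ge1$ and all $\lambda=1-\delta\in(0,1]$,

$$F(n,k,s,\lambda)=\begin{cases}\Theta_\varepsilon\big(\min\{n,\ sn/k\}\big)&\text{if }k\ge(1+\varepsilon)\delta n,\\[4pt]\Theta_\varepsilon\big(\min\{n,\ (1+\delta^2n)\,sn/k\}\big)&\text{if }k\le(1-\varepsilon)\delta n.\end{cases}$$

The implicit constants depend only on $\varepsilon$, and the lower bounds hold on symmetric networks.

*Proof.* The upper bounds follow from Theorems 2 and 1, respectively, because $f_\lambda(A,S)\le\min\{n,|A|\chi_\lambda(S)\}$.

We next show that $F=\Omega_\varepsilon(\min\{n,sn/k\})$ throughout the range. If $k\le n/2$, take $2k$ disjoint cliques of size $\lfloor n/(2k)\rfloor\ge n/(4k)$, together with isolated nodes. At least $k$ cliques have no seed, and the adversary infects $\min(s,k)$ of them. If $k>n/2$, the sources alone give at least $\min(s,\varepsilon n)$ infections.

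This proves the first case, and also the second when $\delta^2n$ is bounded in terms of $\varepsilon$. For larger $\delta^2n$, use Theorem 4 if $k\le\delta n/100$. Otherwise use Theorem 3, noting that $\delta\ge\delta^2n/(100k)$. ∎

The same result holds if only infections within a time window $T>0$ are counted. Truncation preserves the upper bounds. For the lower bounds, multiply all rates by a sufficiently large constant.

**Corollary 1.** Fix $\lambda,\kappa\in(0,1)$. As $n\to\infty$, the value $F(n,\lfloor\kappa n\rfloor,1,\lambda)$ is $\Theta(1)$ if $\kappa>1-\lambda$, and $\Theta(n)$ if $\kappa<1-\lambda$.

*Proof.* Apply Theorem 5 with a sufficiently small $\varepsilon$. ∎

**Corollary 2.** There is an absolute $c_0>0$ such that, for each fixed $\phi\in(0,c_0)$, the least $k\ge1$ with $F(n,k,1,\lambda)\le\phi n$ is $\Theta_\phi(1+(1-\lambda)^2n)$, uniformly in $n$ and $\lambda\in(0,1]$.

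*Proof.* Theorem 1 gives the upper bound, with $k=n$ sufficing if the resulting budget exceeds $n$. Theorem 5 with $\varepsilon=1/2$ gives $F\ge c_0n$ whenever $1\le k\le\delta^2n/2$. ∎

## IX. Conclusion

We have determined, up to constant factors and away from the critical budget, how well a counter campaign can contain an unknown adversary on the worst network with known exponential rates. At equal speeds, $k$ seeds hold each source to an $O(1/k)$ fraction of the users. A speed deficit $\delta$ multiplies this guarantee by order $1+\delta^2n$ until the budget passes $\delta n$, after which it costs only a constant factor. By (2), the upper bounds extend to late detection when the seeds never adopt the disinformation.

Three questions remain. First, we have not determined the behavior inside the window $k=(1+o(1))\delta n$. Second, our lower bounds use large degrees and unequal rates, so restricted classes of networks may have a smaller threshold. Third, our algorithms match the worst-case value, but we do not claim that they approximate the optimum of each individual network.
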